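# A Short Proof that Blending Learning and Inference Converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short, self-contained proof of the convergence theorem of Hazan, Schwing, McAllester and Urtasun for blending learning and inference in structured prediction. At positive temperature, the theorem states that interleaving message updates with gradient steps drives the objective to its global minimum and the beliefs to the unique dual solution. The original proof combines Fenchel duality with the relaxation theory of Tseng and Bertsekas. We replace both by one identity and one induction. The argument covers general region graphs, both of the standard step size rules, and every update order that does not abandon a variable. Strong duality follows as a consequence.

## 1. Introduction

Training a structured predictor usually calls an inference routine before every gradient step, and in large graphical models these calls dominate the running time. Hazan et al. (2012) avoid them by treating the parameters $w$ and the messages $\lambda$ as variables of a single convex objective. Their algorithm updates $w$ while the beliefs still disagree on their marginals. Their main theorem guarantees that it reaches the optimum nevertheless.

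Monotone descent alone does not give this guarantee. The objective is not strictly convex and its level sets are unbounded, so a statement about limit points of $(w,\lambda)$ may be vacuous. Hazan et al. therefore derive a dual program and refer the difficulty to the general convergence theory of Tseng and Bertsekas (1987).

In this paper we argue directly. We fix a limit point of the parameters and *beliefs*, and write the objective as an affine function plus a divergence from that point. Late in the run and close to that point, a step can only involve variables that the affine function ignores. Such a step lowers the divergence by exactly as much as it lowers the objective, so the algorithm can never move away. Since every variable is eventually updated, the affine function is constant, and this is the optimality condition.

The proof needs no duality theorem, no prior existence of an optimum, no bound on the messages, and no estimate of the distance between successive iterates. Apart from elementary calculus and compactness, it uses only Jensen's and Pinsker's inequalities.

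Section 2 sets up the programs and the algorithm, and Section 3 contains the whole convergence proof. Section 4 draws the consequences for duality. Section 5 treats covering numbers and other regularizers, and Section 6 discusses earlier work and the origin of the ideas.

## 2. Background

Labels are tuples in a finite product space, and a region is a set of coordinates. In a region graph each region $r$ has parents $P(r)$, which strictly contain it, and children $Ch(r)=\{c: r\in P(c)\}$. We take one copy of the region graph for each training example and let $\mathcal R$ be the disjoint union of the copies. Each $r\in\mathcal R$ thus has a true label $y_r$, a loss $\ell_r(\hat y_r)\in\mathbb R$ and a feature vector $\phi_r(\hat y_r)\in\mathbb R^K$, where $\hat y_r$ ranges over the labels of $r$.

The soft-max of a vector $a$ at temperature $\epsilon>0$ is $M_\epsilon(a)=\epsilon\log\sum_j e^{a_j/\epsilon}$, and $M_0(a)=\max_j a_j$. For $\epsilon>0$ its gradient is the distribution $b_j\propto e^{a_j/\epsilon}$, and its Hessian $(\operatorname{diag}b-bb^\top)/\epsilon$ lies between $0$ and $I/\epsilon$. The function $M_\epsilon$ is convex for all $\epsilon\ge0$.

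We write $H$ for entropy and $KL(q\|b)=\sum_{j:q_j>0}q_j\log(q_j/b_j)$ for relative entropy. Clearly $KL(q\|b)\to0$ as $b\to q$. Conversely, Pinsker's inequality states that $KL(q\|b)\ge\frac12\|q-b\|_1^2$ (Cover and Thomas, 2006).

### 2.1 The low dimensional primal and dual programs

The primal variables are $\nu=(w,\lambda)$, with one message $\lambda_{r\to p}(\hat y_r)$ for each $r\in\mathcal R$, $p\in P(r)$ and $\hat y_r$. They determine the potentials

$$\theta_r(\hat y_r)=\ell_r(\hat y_r)+\langle w,\phi_r(\hat y_r)\rangle+\sum_{c\in Ch(r)}\lambda_{c\to r}(\hat y_c)-\sum_{p\in P(r)}\lambda_{r\to p}(\hat y_r).$$

Given $\epsilon\ge0$ and $C\ge0$, the primal program minimizes the nonnegative function

$$F(\nu)=\sum_{r}\big(M_\epsilon(\theta_r)-\theta_r(y_r)\big)+\frac C2\|w\|^2.$$

For $\epsilon>0$ the beliefs at $\nu$ are $b_r(\hat y_r)=\exp\big((\theta_r(\hat y_r)-M_\epsilon(\theta_r))/\epsilon\big)$, so the $r$-th summand is $-\epsilon\log b_r(y_r)$. For $\epsilon=0$, $b_r$ is any distribution on the maximizers of $\theta_r$.

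Let $q=(q_r)$ be any family of distributions on the region labels. Its moment mismatch, marginal mismatch and loss-adjusted entropy are

$$z(q)=\sum_r\Big(\sum_{\hat y_r}q_r(\hat y_r)\phi_r(\hat y_r)-\phi_r(y_r)\Big),\qquad d(q)_{r\to p}(\hat y_r)=\sum_{\hat y_p\setminus\hat y_r}q_p(\hat y_p)-q_r(\hat y_r),$$

$$E(q)=\sum_r\big(\epsilon H(q_r)+\langle q_r,\ell_r\rangle-\ell_r(y_r)\big).$$

Here $\hat y_p\setminus\hat y_r$ indicates the labels of $p$ that extend $\hat y_r$, and the constants $\ell_r(y_r)$ are normally zero. The dual program is

$$\text{maximize}\quad D(q)=E(q)-\frac1{2C}\|z(q)\|^2\qquad\text{subject to}\quad d(q)=0.$$

For $C=0$ the quadratic term is replaced by the constraint $z(q)=0$. We do not assume any relation between the two programs.

### 2.2 The blending algorithm

Each step of the algorithm updates one block of variables, as shown in Figure 1.

> **Inference step at region $r$.** For every $p\in P(r)$ and $\hat y_r$, let $\mu_{p\to r}(\hat y_r)$ be the soft-max $M_\epsilon$ of $\theta_p(\hat y_p)-\lambda_{r\to p}(\hat y_r)$ over the labels $\hat y_p$ that extend $\hat y_r$. Compute
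> $$\sigma_r=\ell_r+\langle w,\phi_r\rangle+\sum_{c\in Ch(r)}\lambda_{c\to r}+\sum_{p\in P(r)}\mu_{p\to r},$$
> and for all $p\in P(r)$ set
> $$\lambda_{r\to p}\leftarrow\frac{\sigma_r}{1+|P(r)|}-\mu_{p\to r}.$$
>
> **Learning step.** For all $k$, or for a chosen subset of them, set
> $$w_k\leftarrow w_k-\eta\,\big(Cw_k+z_k(b)\big).$$

*Figure 1: The two steps of the algorithm of Hazan et al. (2012).*

Let $\nu^t$ and $b^t$ be the variables and beliefs before step $t$, and let $B_t$ be the block of that step. The starting point $\nu^0$ is arbitrary. We only require that each variable belongs to infinitely many $B_t$. The original schedule, a sweep over the regions followed by a learning step, is a special case.

For $\epsilon>0$, let $\nabla_BF$ be the gradient with its entries outside the block $B$ set to zero. The Hessian of $F$ is bounded, so $\nabla_BF$ has a Lipschitz constant $L_B>0$ in the variables of $B$, valid for all values of the other variables. The step size follows either of the two rules named by Hazan et al.:

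- **Lipschitz rule:** a fixed $\eta\in(0,2/L_B)$.
- **Armijo rule:** the first $\eta$ among $\eta_0,\beta\eta_0,\beta^2\eta_0,\dots$ that lowers $F$ by at least $\alpha\eta\|\nabla_BF\|^2$, where $\eta_0>0$ and $\alpha,\beta\in(0,1)$ are fixed.

For $\epsilon=0$, any $\eta\ge0$ that does not increase $F$ is allowed.

## 3. Objective decomposition and convergence

We begin with the identity on which the proof rests. It holds for an arbitrary reference point $(u,q)$, whose distributions need not agree on their marginals.

**Lemma 1.** *Let $\epsilon>0$. For $u\in\mathbb R^K$ and a family of distributions $q$, define*

$$G(u,q)=\big(Cu+z(q),\,d(q)\big),\qquad V_{u,q}(\nu)=\epsilon\sum_rKL(q_r\|b_r)+\frac C2\|w-u\|^2,$$

*where $b$ denotes the beliefs at $\nu$. Then $\nabla F(\nu)=G(w,b)$, and*

$$F(\nu)=E(q)-\frac C2\|u\|^2+\langle G(u,q),\nu\rangle+V_{u,q}(\nu).\tag{1}$$

**Proof:** The message $\lambda_{r\to p}$ occurs with a plus sign in $\theta_p$ and a minus sign in $\theta_r$. It therefore cancels from $\sum_r\theta_r(y_r)$, and collecting coefficients gives

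$$\sum_r\big(\epsilon H(q_r)+\langle q_r,\theta_r\rangle-\theta_r(y_r)\big)=E(q)+\langle z(q),w\rangle+\langle d(q),\lambda\rangle.\tag{2}$$

Since $\nabla M_\epsilon(\theta_r)=b_r$, the gradient formula follows from the chain rule by differentiating (2) with $q$ held fixed at $b$.

Next, average the equality $M_\epsilon(\theta_r)=\theta_r(\hat y_r)-\epsilon\log b_r(\hat y_r)$ with respect to $q_r$:

$$M_\epsilon(\theta_r)=\langle q_r,\theta_r\rangle+\epsilon H(q_r)+\epsilon KL(q_r\|b_r).$$

Substituting this in $F$, and using (2) and $\|w\|^2=\|w-u\|^2+2\langle u,w\rangle-\|u\|^2$, gives (1). $\square$

We need two facts about the individual steps. The first is that an inference step averages vectors whose sum is fixed, and is therefore optimal for its block.

**Lemma 2.** *For every $\epsilon\ge0$, the inference step at $r$ minimizes $F$ over the block $(\lambda_{r\to p})_{p\in P(r)}$.*

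**Proof:** Put $a_r=\theta_r$ and $a_p=\mu_{p\to r}+\lambda_{r\to p}$ for $p\in P(r)$. These $m=1+|P(r)|$ vectors sum to $\sigma_r$, and neither $\mu_{p\to r}$ nor $\sigma_r$ depends on the block. Grouping the labels of $p$ by their restriction to $r$ gives $M_\epsilon(\theta_p)=M_\epsilon(a_p)$. Hence the part of $F$ that depends on the block is $\sum_jM_\epsilon(a_j)$, which is at least $mM_\epsilon(\sigma_r/m)$ by Jensen's inequality. The step makes every $a_p$, and hence also $a_r$, equal to $\sigma_r/m$, so it attains this bound. $\square$

The second fact is the standard sufficient decrease estimate.

**Lemma 3.** *For $\epsilon>0$ there is $\kappa>0$ such that $F(\nu^t)-F(\nu^{t+1})\ge\kappa\|\nabla_{B_t}F(\nu^t)\|^2$ for all $t$.*

**Proof:** Integrating the gradient along a segment gives, for $\eta\ge 0$,

$$F(\nu)-F\big(\nu-\eta\nabla_BF(\nu)\big)\ge\eta\Big(1-\frac{L_B\eta}2\Big)\|\nabla_BF(\nu)\|^2.\tag{3}$$

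By Lemma 1 a learning step has this form, which settles the Lipschitz rule. By (3), the Armijo test accepts every $\eta\le2(1-\alpha)/L_B$, so the selected step size is at least $\min\{\eta_0,\,2\beta(1-\alpha)/L_B\}$. By Lemma 2, an inference step gains at least as much as (3) with $\eta=1/L_B$. There are finitely many blocks, so one $\kappa$ serves for all of them. $\square$

We can now prove the theorem of Hazan et al. As in their proof, the assertion that includes $\epsilon=0$ concerns the objective values.

**Theorem 4.** *For every $\epsilon\ge0$ the values $F(\nu^t)$ converge. If $\epsilon>0$, their limit is the global optimum $\inf F$, the dual program has a unique solution, and the beliefs $b^t$ converge to that solution.*

**Proof:** The values $F(\nu^t)$ are nonnegative, and they are nonincreasing by Lemma 2 and the choice of $\eta$. Hence they converge. From now on let $\epsilon>0$. Lemma 3 then gives $\nabla_{B_t}F(\nu^t)\to0$.

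*A limit point.* The beliefs lie in a compact set and $\frac C2\|w^t\|^2\le F(\nu^0)$. Thus a subsequence of $(Cw^t,b^t)$ converges to some $(Cu,q)$, where we take $u=0$ if $C=0$. Write $V=V_{u,q}$ and $g=G(u,q)$. Along this subsequence $V(\nu^t)\to0$.

*The induction.* Choose $\gamma>0$ smaller than every nonzero $|g_i|$. By Pinsker's inequality, a small $V(\nu)$ forces $(Cw,b)$ to be close to $(Cu,q)$. Since $\nabla F(\nu)=G(w,b)$, there is $\delta>0$ such that

$$V(\nu)<\delta\quad\Longrightarrow\quad\|\nabla F(\nu)-g\|<\gamma/2.$$

Choose $T$ such that $V(\nu^T)<\delta$ and $\|\nabla_{B_t}F(\nu^t)\|<\gamma/2$ for all $t\ge T$.

Suppose that $t\ge T$ and $V(\nu^t)<\delta$. For every $i\in B_t$ the two bounds give $|g_i|<\gamma$, and therefore $g_i=0$. So step $t$ does not change $\langle g,\nu\rangle$, and (1) yields

$$V(\nu^{t+1})-V(\nu^t)=F(\nu^{t+1})-F(\nu^t)\le0.$$

By induction, $V(\nu^t)$ is nonincreasing from time $T$ on, and $g$ vanishes on $B_t$ for all $t\ge T$. The first statement implies that $V(\nu^t)\to0$ along the whole sequence, so $b^t\to q$. The second implies that $g=0$, because every variable is updated after time $T$.

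*Optimality.* The equation $g=0$ says that $d(q)=0$ and $z(q)=-Cu$. Thus $q$ is dual feasible, and (1) becomes

$$F(\nu)=D(q)+V(\nu)\qquad\text{for all }\nu.\tag{4}$$

Since $V\ge0$ and $V(\nu^t)\to0$, we conclude that $F(\nu^t)\to D(q)=\inf F$.

Finally, let $q'$ be any dual feasible point and choose $u'$ with $Cu'=-z(q')$. Then $G(u',q')=0$, so (1) gives $F(\nu^t)=D(q')+V_{u',q'}(\nu^t)$. Applying Pinsker's inequality and letting $t\to\infty$, we obtain

$$D(q)\ge D(q')+\frac\epsilon2\sum_r\|q'_r-q_r\|_1^2.$$

Hence $q$ is the unique dual solution. $\square$

## 4. The dual aspects of the limit

In the original analysis duality is an input to the convergence proof. Here the algorithm constructs the dual solution, and the relations between the two programs can be read from its limit.

**Corollary 5.** *Let $\epsilon>0$ and let $q$ be the dual solution. Then $\inf F=D(q)$. If also $C>0$, then $w^t\to-z(q)/C$ and the infimum is attained.*

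**Proof:** The first two claims follow from (4) and $V(\nu^t)\to0$.

For attainment, note that the family $q'$ of uniform distributions is dual feasible when $C>0$. As in the last proof, $\epsilon\sum_rKL(q'_r\|b^t_r)\le F(\nu^0)-D(q')$. All entries of $b^t$ therefore stay bounded away from zero, and $q$ is positive.

Let $A(\nu)$ list $w$ together with all the differences $\theta_r(\hat y_r)-\theta_r(y_r)=\epsilon\log\big(b_r(\hat y_r)/b_r(y_r)\big)$. Then $A(\nu^t)$ converges. The map $A$ is affine, so its range is closed and the limit equals $A(\nu^*)$ for some $\nu^*$. Since $F(\nu)$ is a continuous function of $A(\nu)$, we get $F(\nu^*)=\lim F(\nu^t)=\inf F$. $\square$

For $C=0$ the infimum need not be attained, as logistic regression on separable data shows. Theorem 4 covers this case too.

## 5. Extensions: covering numbers and regularizers

Hazan et al. also weight the entropies by covering numbers and allow other smooth regularizers. Let $c_r\ge0$, with $\hat c_r=c_r+\sum_{p\in P(r)}c_p>0$ whenever $r$ has a parent. Let $h(w)=\sum_kh_k(w_k)$, where each $h_k:\mathbb R\to\mathbb R$ is convex, is bounded below and has a Lipschitz derivative. Write $h^*(v)=\sup_w\{\langle v,w\rangle-h(w)\}$.

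The programs and the algorithm change as follows:

- Region $r$ has temperature $\epsilon c_r$ in $F$, $b$ and $E$, and $\mu_{p\to r}$ is computed at temperature $\epsilon c_p$.
- The regularizer is $h(w)$, and the dual maximizes $E(q)-h^*(-z(q))$ subject to $d(q)=0$.
- The inference step sets $\lambda_{r\to p}\leftarrow(c_p/\hat c_r)\sigma_r-\mu_{p\to r}$.
- The learning step uses $\nabla h(w)$ in place of $Cw$. If some temperature is zero, it is only required not to increase $F$.

**Theorem 6.** *In this setting the values $F(\nu^t)$ converge. If $\epsilon c_r>0$ for all $r$, then all conclusions of Theorem 4 hold, and the two programs have the same optimal value.*

**Proof:** For $s,s'>0$, convexity of $M_1$ and the formula $M_s(a)=sM_1(a/s)$ give $M_{s+s'}(a+a')\le M_s(a)+M_{s'}(a')$. By continuity this extends to $s,s'\ge0$. In the notation of Lemma 2, it follows that $\sum_jM_{\epsilon c_j}(a_j)\ge M_{\epsilon\hat c_r}(\sigma_r)$. Equality holds at $a_j=(c_j/\hat c_r)\sigma_r$, which is the result of the step. So Lemma 2 remains true, and the values converge because $F$ is bounded below.

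Let all temperatures be positive. Then $\nabla F=(\nabla h(w)+z(b),\,d(b))$ is Lipschitz, and Lemma 3 is unchanged. For any $v$ with $h^*(v)<\infty$, put $\Gamma_v(w)=h(w)+h^*(v)-\langle v,w\rangle\ge0$. The computation of Lemma 1 gives

$$F(\nu)=E(q)-h^*(v)+\langle g,\nu\rangle+V(\nu),$$

where $g=(v+z(q),\,d(q))$ and $V(\nu)=\sum_r\epsilon c_rKL(q_r\|b_r)+\Gamma_v(w)$. The induction in Theorem 4 uses two properties of $V$, which we now verify.

First, a small $V$ must force $\nabla F$ to be close to $g$. Let $L>0$ be a Lipschitz constant of $\nabla h$. Applying (3) with $\eta=1/L$ to the nonnegative function $\Gamma_v$ gives $\|\nabla h(w)-v\|^2\le2L\,\Gamma_v(w)$. Together with Pinsker's inequality, this proves the first property.

Second, for some $(v,q)$ we need $V(\nu^t)\to0$ along a subsequence. Take a subsequence on which $b^t\to q$ and each $w_k^t$ has a limit $u_k\in[-\infty,\infty]$. If $u_k$ is finite, set $v_k=h_k'(u_k)$. If $u_k$ is infinite, set $v_k=0$. In the latter case $h_k(w_k^t)$ is bounded above because $F(\nu^t)\le F(\nu^0)$. The convex function $h_k$ is then nonincreasing in the direction of $u_k$, so $h_k(w_k^t)\to\inf h_k=-h_k^*(0)$. In both cases the $k$-th summand of $\Gamma_v(w^t)$ tends to zero.

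The induction now gives $g=0$ and $V(\nu^t)\to0$. The optimality argument is the same as before, using $v'=-z(q')$ for each feasible $q'$ of finite dual value. $\square$

## 6. Related work

The programs, the algorithm and the statement of Theorem 4 are due to Hazan et al. (2012), who build on Hazan and Urtasun (2010); see also the journal version, Hazan et al. (2016). The gradient formula, the statement of Lemma 2 and strong duality also appear in their paper, and we have reproved them here. Meshi et al. (2010) interleave the two kinds of steps for structured SVMs.

The original proof relies on Tseng and Bertsekas (1987), who analyze dual relaxation for strictly convex, possibly nondifferentiable, separable costs. Luo and Tseng (1992) prove linear convergence of coordinate descent for a related class of objectives by means of an error bound. The closest general result is that of Kiwiel (1997), who proves convergence of dual coordinate ascent under a free-steering order. Freedom in the order of updates is therefore a known feature of such methods. Our contribution is a short and complete argument for the blending algorithm that does not pass through these theories.

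The ingredients are classical. Equation (1) is a form of the Pythagorean identity underlying the work of Bregman (1967) and Csiszár (1975). Combining it with a limit point of the distributions is the method of Csiszár for iterative scaling and of Collins et al. (2002) for boosting. The induction adapts a device from the study of projections in arbitrary order, as in Bauschke and Borwein (1997): the divergence from a cluster point cannot grow while only constraints satisfied by that point are visited. Stating (1) at a possibly infeasible point makes this device apply to any descent step on a block. Message updates and gradient steps can then be handled together, although the latter are not projections. Lemma 3 is standard; see, e.g., Beck and Tetruashvili (2013).

Other analyses aim at rates and need further input. Lu et al. (2019) obtain a linear rate for a related learning scheme under a contraction assumption. Peyré (2026) obtains sublinear rates for two-block relative entropy projections from bounds on the iterates in a quotient norm. At zero temperature and without learning, Voráček and Werner (2024) prove that the iterates of max-sum diffusion converge. They bound the potentials by a cancellation similar to our use of uniform distributions in Corollary 5.

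## 7. Conclusion and Discussion

We have derived the convergence of blended learning and inference from the decomposition (1) and an induction. For $\epsilon>0$ the proof uses only two properties of the algorithm: the decrease estimate of Lemma 3, and the fact that no variable is abandoned. It therefore applies without change to larger message blocks, to messages renormalized by additive constants when they are updated, and to schedules that visit only a few training examples between learning steps.

The argument gives no rate, and none is possible without a bound on the delay between updates of a variable. Like the original theorem, it claims no optimality at $\epsilon=0$, where the objective is not smooth and Lemma 3 is unavailable. Negative covering numbers, such as those of the Bethe entropy, are also outside its scope, since the term $V$ need not be nonnegative.
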